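\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\yy}{\mathtt{y}}
\newcommand{\gm}{\mathtt{g}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\eps}{\varepsilon}

\title{Sharp deviation bounds for the Cram\'er transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi$ be a random vector in $\R^p$ whose cumulant generating function
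$\Lambda$ is finite near the origin, and let $\Lambda^*$ be its Cram\'er
transform. We prove that for every $\rho\in(0,1)$ there is a point $c$ with
\[
  \E\exp\Lambda^*\bigl(\rho\xi+(1-\rho)c\bigr)\le(1-\rho^2)^{-p/2}.
\]
One can take $c=0$ if $\xi$ is symmetric, and nondegenerate Gaussian vectors give
equality. This yields a finite sample Wilks theorem for a simple hypothesis at an
interior point of any exponential family, with the likelihood ratio evaluated at a
shrunk sufficient statistic. It also yields the Chernoff bound of $\chi^2_p$ for
vectors which are sub-Gaussian with respect to an arbitrary norm. The proof replaces
the Gaussian linearization of a quadratic form by a pointwise inequality for convex
functions, which has the functional Blaschke--Santal\'o inequality for even
functions as a limiting case.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 60E15. Secondary 60F10, 62F03, 52A40.

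\section{Introduction}

This paper studies how large a maximized log-likelihood ratio can be when only the
number of parameters is known. For a random vector $\xi$ in $\R^p$ and a function
$\psi\colon\R^p\to(-\infty,\infty]$, write
\[
  \Lambda(\gamma)=\log\E\exp(\gamma^\T\xi),
  \qquad
  \psi^*(u)=\sup_{\gamma\in\R^p}\{\gamma^\T u-\psi(\gamma)\}.
\]
The function $\Lambda^*$ is the Cram\'er transform of $\xi$. For a standard normal
vector, $2\Lambda^*(\xi)=\|\xi\|^2$ has the law $\chi^2_p$.

\citet{Sp2013} showed that the upper tail of $\|\xi\|^2$ remains close to the
Gaussian one, with sharp leading terms, under the single condition
\begin{equation}\label{local}
  \Lambda(\gamma)\le\|\gamma\|^2/2,\qquad\|\gamma\|\le\gm,
\end{equation}
provided that $\gm^2$ is large compared with $p$. See \citet{HKZ2012} for
$\gm=\infty$ and \citet{Sp2023} for later refinements. These results require no
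independence or other structure of $\xi$. They do require a quadratic bound on
$\Lambda$, because the proofs write $\exp(\mu\|\xi\|^2/2)$ as a Gaussian average of
the functions $\exp(\gamma^\T\xi)$.

The following example shows why one would like to go beyond quadratic forms. Let
$\xi$ be the sufficient statistic of an exponential family, distributed according to
a parameter $\theta^*$. The log-likelihood ratio for testing $\theta^*$ is exactly
$\Lambda^*(\xi)$. The theorem of \citet{Wi1938} says that $2\Lambda^*(\xi)$ is
asymptotically $\chi^2_p$, and a finite sample version of this fact was the
motivation for \eqref{local}. For $p=1$, Chernoff's inequality gives
$\P(\Lambda^*(\xi)>\xx)\le2e^{-\xx}$ for every law. For $p\ge2$, the usual route is
to approximate the log-likelihood by a quadratic function. This is not possible for
sparse tables, for irregular designs, or when $p$ is comparable with the sample
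size.

Our main result needs no such approximation. If $\xi$ is symmetric and $\Lambda$ is
finite near the origin, then
\begin{equation}\label{mainintro}
  \E\exp\Lambda^*(\rho\xi)\le(1-\rho^2)^{-p/2},\qquad0<\rho<1,
\end{equation}
with equality for the standard normal law. Without symmetry the same bound holds if
$\xi$ is shrunk towards a suitable point instead of the origin. In general the
shrinkage cannot be omitted, and this point cannot be replaced by the mean.
Thus the Gaussian model is a least favorable one among all models of the same
dimension, at every sample size.

The closest earlier result known to us is the comparison of weak and strong moments
by \citet{LN2020}, which rests on the ranks of Hadamard powers. For symmetric $\xi$,
inserting their Proposition~6(b) in the series of the hyperbolic cosine gives
\eqref{mainintro} with $2(1-\rho^2)^{-p}$ on the right. This is a bound for
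$\chi^2_{2p}$, so it does not locate the statistic at the Wilks value $p$. For
log-concave laws, \citet{GT2025} bound the moments of $\Lambda^*(\xi)$ without
shrinkage, up to absolute constants. The exact inequality is of isoperimetric
nature: its pointwise form contains the functional Blaschke--Santal\'o inequality of
\citet{Ba1986} and \citet{AKM2004} in the limit $\rho\to1$. Another strengthening of
that inequality, for Lebesgue norms of Laplace transforms, is due to \citet{NT2024}.

The proof is based on a coupling. We show that every centered law on $\R^p$ is the
marginal of an exchangeable pair $(X,X')$ with $\E(X'\mid X)=\rho X$ whose mutual
information is at most that of a Gaussian pair with correlation $\rho$.
\citet{ZCOW2026} recently proved Gaussian extremality for self-couplings with a
prescribed \emph{covariance}. We have to prescribe the whole \emph{conditional
mean}, because it is tested against the nonlinear function $\nabla\Lambda^*$. Our
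pair consists of two independent draws from the stochastic localization process of
\citet{El2013}; such pairs were studied as Markov chains by \citet{CE2022}. The new
step is the sharp bound on their mutual information.

Section~\ref{Sgauss} recalls the Gaussian formulas. Section~\ref{Smain} states the
main results. Sections~\ref{Schi}--\ref{Sbern} derive deviation bounds under several
exponential moment conditions. Section~\ref{Swilks} treats likelihood ratios, and
Section~\ref{Sot} applies the coupling to entropic optimal transport. The proofs
are in the Appendix.

\section{Gaussian case}\label{Sgauss}

We first record the standard facts against which the results are to be compared.
For $\rho\in[0,1)$, $z\ge p$ and $\xx>0$, define
\[
  K(\rho)=-\frac p2\log(1-\rho^2),\qquad
  \Phi(z)=\frac12\Bigl(z-p-p\log\frac zp\Bigr),\qquad
  \zz(\xx)=p+2\sqrt{p\xx}+2\xx .
\]
If $\nu$ is the centered normal law with covariance $\rho^2(1-\rho^2)^{-1}I_p$, then
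\begin{equation}\label{gausslin}
  \exp\bigl(\|\rho u\|^2/2\bigr)
  =e^{K(\rho)}\int\exp\bigl(\gamma^\T u-\|\gamma\|^2/2\bigr)\,\nu(d\gamma),
  \qquad u\in\R^p .
\end{equation}
For a standard normal vector $\xi$ and $b\in\R^p$,
\begin{equation}\label{gaussmgf}
  \E\exp\bigl(\|\rho\xi+b\|^2/2\bigr)
  =e^{K(\rho)}\exp\Bigl\{\frac{\|b\|^2}{2(1-\rho^2)}\Bigr\}.
\end{equation}
The passage to tail bounds is the one of \citet{LM2000}.

\begin{lemma}\label{Ltail}
Let $z>p$ and $\rho^2=1-p/z$. If a random variable $T$ satisfies
$\E\exp(\rho^2T/2)\le e^{K(\rho)}$, then $\P(T\ge z)\le e^{-\Phi(z)}$. Moreover,
$\Phi(\zz(\xx))\ge\xx$.
\end{lemma}

The first claim is Markov's inequality. The second follows from
$1+2s+2s^2\le e^{2s}$ with $s=\sqrt{\xx/p}$. The function $e^{-\Phi(z)}$ is the
Chernoff bound of $\chi^2_p$.

\section{A bound for the Cram\'er transform}\label{Smain}

Call a function $\psi\colon\R^p\to(-\infty,\infty]$ \emph{admissible} if it is
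convex, lower semicontinuous, and finite in a neighborhood of the origin. We consider
the condition
\begin{equation}\label{cond}
  \log\E\exp(\gamma^\T\xi)\le\psi(\gamma),\qquad\gamma\in\R^p .
\end{equation}
Local conditions such as \eqref{local} are covered by letting $\psi$ be infinite
outside a convex set. If $\Lambda$ is finite near the origin, then $\psi=\Lambda$ is
admissible and \eqref{cond} holds trivially.

\begin{theorem}\label{Tmain}
Let $\psi$ be admissible and $\rho\in(0,1)$. There is a point $c\in\R^p$, depending
only on $\psi$ and $\rho$, such that every $\xi$ satisfying \eqref{cond} obeys
\begin{equation}\label{main}
  \E\exp\psi^*\bigl(\rho\xi+(1-\rho)c\bigr)\le(1-\rho^2)^{-p/2}.
\end{equation}
If $\psi$ is even, one can take $c=0$. Every such $\xi$ also obeys
\begin{equation}\label{mainmean}
  \E\,\psi^*\bigl(\rho\xi+(1-\rho)\E\xi\bigr)\le K(\rho).
\end{equation}
\end{theorem}

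For a nondegenerate Gaussian vector and $\psi=\Lambda$, formula \eqref{gaussmgf}
shows that $c=\E\xi$ is the only possible choice and that it gives equality in
\eqref{main}. So the right-hand side of \eqref{main} is optimal for all $p$ and
$\rho$. For a given law, a suitable $c$ is obtained by minimizing the left-hand side,
which is convex in $c$.

Theorem~\ref{Tmain} comes from a deterministic statement. It says that the identity
\eqref{gausslin} survives as an inequality, with the same constant, when the
quadratic function is replaced by a general convex one.

\begin{theorem}\label{Tlin}
Let $\psi$ be admissible with $\psi(\gamma)/\|\gamma\|\to\infty$ as
$\|\gamma\|\to\infty$, and let $\rho\in(0,1)$. There are a point $c\in\R^p$ and a
probability measure $\nu$ on $\R^p$ such that, for all $u\in\R^p$,
\begin{equation}\label{lin}
  \exp\psi^*\bigl(\rho u+(1-\rho)c\bigr)
  \le(1-\rho^2)^{-p/2}\int\exp\{\gamma^\T u-\psi(\gamma)\}\,\nu(d\gamma).
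\end{equation}
If $\psi$ is even, one can take $c=0$.
\end{theorem}

The integral in \eqref{lin} is at most $\exp\psi^*(u)$. Hence every finite even
convex function $V$ of superlinear growth admits a log-Laplace transform $L$ of a
positive measure with $V(\rho u)-K(\rho)\le L(u)\le V(u)$.
Appendix~\ref{Asantalo} explains how the Blaschke--Santal\'o inequality follows from
this as $\rho\to1$.

The measure $\nu$ is built from the following coupling. We write $\KL$ for the
Kullback--Leibler divergence and $I$ for the mutual information.

\begin{theorem}\label{Tcoup}
Let $\rho\in(0,1)$. Every law on $\R^p$ with a finite first moment and mean $m$ is
the marginal law of an exchangeable pair $(X,X')$ such that
\[
  \E(X'\mid X)=\rho X+(1-\rho)m,
  \qquad
  I(X;X')\le-\frac p2\log(1-\rho^2).
\]
\end{theorem}

The next statement shows that both the shrinkage and the choice of the center are
needed in \eqref{main}.

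\begin{proposition}\label{Pnec}
If $p\ge2$ and $\xi$ is uniform on the unit sphere, then $\Lambda^*(\xi)=\infty$
almost surely. If $\rho\in(0,1)$ and $\rho p>2$, then the supremum of
$\E\exp\Lambda^*(\rho\xi)$ over bounded centered vectors $\xi$ in $\R^p$ is infinite.
\end{proposition}

All our bounds involve the dimension $p$. They do not replace the bounds of
\citet{Sp2013,Sp2023} for quadratic forms of small effective dimension.

\section{A chi-squared bound without shrinkage}\label{Schi}

The shrinkage can be removed if $\psi$ grows at least quadratically along rays:
\begin{equation}\label{ray}
  \psi(t\gamma)\le t^2\psi(\gamma),\qquad0<t<1,\quad\gamma\in\R^p .
\end{equation}
The usual two-sided sub-Gaussian, Bernstein and Bennett conditions have this property.

\begin{theorem}\label{Tchi}
Let $\psi$ be admissible and even and satisfy \eqref{ray}. Let $\xi$ satisfy
\eqref{cond}. Then
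\[
  \E\exp\{\mu\psi^*(\xi)\}\le(1-\mu)^{-p/2},\qquad0<\mu<1 .
\]
Consequently, $\P(2\psi^*(\xi)\ge z)\le e^{-\Phi(z)}$ for $z>p$, and for all $\xx>0$
\[
  \P\bigl(2\psi^*(\xi)\ge p+2\sqrt{p\xx}+2\xx\bigr)\le e^{-\xx}.
\]
\end{theorem}

The vector $\xi$ itself need not be symmetric. The theorem gives a simple rule. Take
the Chernoff bound at level $e^{-\xx}$ which \eqref{cond} provides for one linear
form $\gamma^\T\xi$, and replace $2\xx$ by $\zz(\xx)$. The resulting bound holds for
all $\gamma$ simultaneously, at the same level.

\section{A bound for an arbitrary norm}\label{Snorm}

Let $\|\cdot\|_\circ$ be any norm on $\R^p$ and let $\|\cdot\|_*$ be its dual. For
$\gm\in(0,\infty]$, suppose that
\begin{equation}\label{localnorm}
  \log\E\exp(\gamma^\T\xi)\le\|\gamma\|_\circ^2/2,\qquad\|\gamma\|_\circ\le\gm .
\end{equation}
Define $\yy_c=\sqrt{p+\gm^2}$.

\begin{theorem}\label{Tnorm}
Under \eqref{localnorm},
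\[
  \P\bigl(\|\xi\|_*\ge\yy\bigr)\le
  \begin{cases}
    \exp\{-\Phi(\yy^2)\}, & \sqrt p<\yy\le\yy_c,\\[3pt]
    \exp\{-\Phi(\yy_c^2)-\gm^2(\yy-\yy_c)/\yy_c\}, & \yy>\yy_c .
  \end{cases}
\]
In particular, $\P\bigl(\|\xi\|_*^2\ge\zz(\xx)\bigr)\le e^{-\xx}$ whenever
$2\sqrt{p\xx}+2\xx\le\gm^2$.
\end{theorem}

For the Euclidean norm this is a version of Theorem~3.1 of \citet{Sp2013}, with its
Gaussian zone followed by an exponential one. The new assertion is that one and the
same bound serves for every norm. We do not claim that $\yy_c$ is optimal.

For example, let $S_n$ be a sum of $n$ martingale differences of norm at most one in
a normed space of dimension $p$. By Hoeffding's lemma, $S_n/\sqrt n$ satisfies
\eqref{localnorm} with $\gm=\infty$. So the squared norm of $S_n$ is less than
$n\zz(\xx)$ with probability at least $1-e^{-\xx}$.

\section{A uniform bound under Bernstein conditions}\label{Sbern}

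We next turn to the setting of \citet{Ba2010}, also considered in Section~7 of
\citet{Sp2013}. Let $\zeta\in\R^n$ have independent coordinates, and suppose that
for some $\sigma,b>0$
\begin{equation}\label{bern}
  \log\E\exp(\lambda\zeta_i)\le\frac{\sigma^2\lambda^2}{2(1-b|\lambda|)},
  \qquad|\lambda|<1/b .
\end{equation}

\begin{theorem}\label{Tbern}
Assume \eqref{bern}. Let $\mathcal S\subset\R^n$ be a subspace of dimension $p$ with
orthogonal projector $\Pi$, and let $\xx>0$. With probability at least $1-e^{-\xx}$,
\begin{equation}\label{scheffe}
  \gamma^\T\zeta\le\sigma\|\gamma\|\sqrt{\zz(\xx)}+\tfrac12\,b\|\gamma\|_\infty\,\zz(\xx)
  \qquad\text{for all }\gamma\in\mathcal S .
\end{equation}
On the same event, $\|\Pi\zeta\|^2\le\bigl(\sigma^2+b\|\Pi\zeta\|_\infty\bigr)\zz(\xx)$.
\end{theorem}

In linear regression, \eqref{scheffe} gives simultaneous confidence intervals of
Scheff\'e type for every design. The first term is the Gaussian one. The second
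depends on the sup-norm of the individual contrast $\gamma$ and not on the largest
leverage of the design.

\section{A finite sample Wilks theorem}\label{Swilks}

Consider an exponential family with densities $\exp\{\theta^\T S-A(\theta)\}$, where
$S\in\R^p$ is the sufficient statistic of the whole sample and
$\theta\in\Theta=\{A<\infty\}$. Fix an interior point $\theta^*$ of $\Theta$. In this
section $\P$ and $\E$ refer to $\theta^*$. Put
\[
  \ell(s)=\sup_{\theta\in\Theta}\bigl\{(\theta-\theta^*)^\T s-A(\theta)+A(\theta^*)\bigr\}.
\]
Then $2\ell(S)$ is the Wilks statistic, and $\ell$ is the Cram\'er transform of $S$.
Given a critical value $z>p$, let $\rho^2=1-p/z$. Let $c$ be any point for which
\eqref{main} holds with $\xi=S$ and $\psi=\Lambda$, and define
\[
  T=2\rho^{-2}\,\ell\bigl(\rho S+(1-\rho)c\bigr).
\]
So the data are mixed with a fixed pseudo-observation before the likelihood is
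maximized. In the Gaussian shift model, $T=2\ell(S)$.

\begin{theorem}\label{Twilks}
\begin{enumerate}
\item[(i)] It holds $\P(T\ge z)\le e^{-\Phi(z)}$. In particular, the choice
$z=\zz(\xx)$ gives a test of level $e^{-\xx}$.
\item[(ii)] If $S-\E S$ is symmetric, one can take $c=\E S$. If, in addition, $S-\E S$
is infinitely divisible or is a mixture of centered Gaussian vectors, then also
$\P(2\ell(S)\ge z)\le e^{-\Phi(z)}$.
\item[(iii)] Let $S$ be a sum of $n$ independent copies of a fixed statistic with a
nonsingular covariance matrix, and let $p$ and $z$ be fixed. Then
$T-2\ell(S)\to0$ in probability as $n\to\infty$, for any permitted choice of $c=c_n$.
\end{enumerate}
\end{theorem}

Part~(i) places no condition on the sample size, the design or the Fisher
information. Part~(iii) shows that the modification of the statistic disappears in the
classical regime. For instance, consider the hypothesis $\theta^*=0$ in logistic
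regression with responses $Y_i\in\{0,1\}$. Here $T$ is computed from the smoothed
responses $\rho Y_i+(1-\rho)/2$, and (i) holds for every design with $p$ columns.

\section{A bound for entropic optimal transport}\label{Sot}

Theorem~\ref{Tcoup} also identifies the worst case for entropic regularization. For
laws $\alpha,\beta$ on $\R^p$ with finite second moments and $\eps>0$, define
\begin{gather*}
  \OT_0=\inf\tfrac12\E\|X-Y\|^2,
  \qquad
  \OT_\eps=\inf\bigl\{\tfrac12\E\|X-Y\|^2+\eps I(X;Y)\bigr\},\\
  M=\sup\E(X-\E X)^\T(Y-\E Y),
\end{gather*}
where $(X,Y)$ runs over all couplings of $\alpha$ and $\beta$.

\begin{theorem}\label{Tot}
For all such $\alpha$, $\beta$ and $\eps$,
\[
  \OT_\eps-\OT_0\le\min_{0\le\rho<1}\bigl\{(1-\rho)M+\eps K(\rho)\bigr\}.
\]
Equality holds for $\alpha=\beta=\ND(0,(M/p)I_p)$.
\end{theorem}

For $M>0$ and $\eps\to0$, the bound equals
$\frac{p\eps}2\log\frac{eM}{p\eps}+O(\eps^2)$. The leading term
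$\frac p2\eps\log(1/\eps)$ is known under additional assumptions on the marginals;
see \citet{CPT2023}. The case $\alpha=\beta$ involves only a covariance constraint
and is the subject of \citet{ZCOW2026}.

\appendix

\section{Proof of Theorem~\ref{Tmain}}

We deduce the theorem from Theorems~\ref{Tlin} and~\ref{Tcoup}, which are proved in
the next two sections. Write $K=K(\rho)$. Two elementary facts will be used. An
admissible function is bounded by a constant $a$ on a ball of some radius
$r\in(0,1)$ around the origin, and hence
\begin{equation}\label{coerc}
  \psi^*(u)\ge r\|u\|-a .
\end{equation}
For probability measures $P,Q$ and a $Q$-integrable function $f$, the Gibbs inequality
reads
\begin{equation}\label{gibbs}
  \int f\,dQ\le\log\int e^f\,dP+\KL(Q\,\|\,P).
\end{equation}

Let $\psi_n$ be equal to $\psi$ on the closed ball of radius $n\ge1$ and infinite
outside. Theorem~\ref{Tlin} applies to $\psi_n$ and provides $c_n$ and $\nu_n$. Put
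$u=\xi$ in \eqref{lin} and take expectations. By Fubini's theorem and \eqref{cond},
\begin{equation}\label{trunc}
  \E\exp\psi_n^*\bigl(\rho\xi+(1-\rho)c_n\bigr)\le e^K .
\end{equation}
Let $u_0$ be a subgradient of $\psi$ at the origin, so that
$\gamma^\T u_0-\psi_n(\gamma)\le-\psi(0)$ for all $\gamma$. Then \eqref{lin} gives
$\psi_n^*(\rho u_0+(1-\rho)c_n)\le K-\psi(0)$. All $\psi_n^*$ satisfy \eqref{coerc}
with the same constants, so the sequence $c_n$ is bounded. Pass to a subsequence with
$c_n\to c$. This point does not depend on $\xi$. If $\psi$ is even, we take $c_n=c=0$.

If $v_n\to v$, then $\liminf\psi_n^*(v_n)\ge\gamma^\T v-\psi(\gamma)$ for each
$\gamma$, and so $\liminf\psi_n^*(v_n)\ge\psi^*(v)$. Fatou's lemma turns
\eqref{trunc} into \eqref{main}.

For \eqref{mainmean}, note that $\xi$ is integrable. Apply Theorem~\ref{Tcoup} to its
law $P$, and let $Q_X$ be the conditional law of $X'$ given $X$. By \eqref{cond} and
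\eqref{gibbs} with linear functions $f$, we have
$\psi^*(\E(X'\mid X))\le\KL(Q_X\,\|\,P)$. The expectation of the right-hand side is
$I(X;X')\le K$. \qed

\section{Proof of Theorem~\ref{Tlin}}

We first prove \eqref{lin} on average, in logarithmic form, and then use a separation
argument of the usual minimax type.

By the growth condition, $\psi^*$ is finite, hence continuous, and the supremum
defining it is attained. Let $\mathcal M$ be the set of probability measures on the
one-point compactification $\R^p\cup\{\infty\}$. It is weakly compact. For $u\in\R^p$
put
\[
  e_u(\gamma)=\exp\{\gamma^\T u-\psi(\gamma)\},\qquad e_u(\infty)=0 .
\]
This function is upper semicontinuous and bounded by $\exp\psi^*(u)$. Therefore
\[
  h_u(\nu,c)=\psi^*\bigl(\rho u+(1-\rho)c\bigr)-\log\int e_u\,d\nu
\]
is convex and lower semicontinuous on $\mathcal M\times\R^p$. By \eqref{coerc}, its
sublevel sets are compact. Let $\mathcal D$ be the convex set of pairs $(\nu,c)$ in
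which $\nu$ is supported by a finite subset of $\{\psi<\infty\}$. Every $h_u$ is
finite on $\mathcal D$.

\begin{lemma}\label{Lavg}
For any distinct points $u_1,\dots,u_N$ and any probability vector $q$, there is
$(\nu,c)\in\mathcal D$ with $\sum_iq_ih_{u_i}(\nu,c)\le K$.
\end{lemma}

\begin{proof}
Let $(X,X')$ be the pair of Theorem~\ref{Tcoup} for the law
$P=\sum_iq_i\delta_{u_i}$, and let $c=\E X$. Choose $\gamma(u_i)$ attaining the
supremum in $\psi^*(\rho u_i+(1-\rho)c)$, and let $\nu$ be the law of $\gamma(X)$.
Apply \eqref{gibbs} to the conditional law $Q_X$ of $X'$ given $X$:
\[
  \log\int e_X\,d\nu
  =\log\sum_jq_j\,e_X(\gamma(u_j))
  \ge\E\bigl\{\gamma(X')^\T X-\psi(\gamma(X'))\bigm|X\bigr\}-\KL(Q_X\,\|\,P).
\]
Take expectations and condition on $X'$ in the first term. By exchangeability,
$\E(X\mid X')=\rho X'+(1-\rho)c$. Hence
\begin{align*}
  \E\log\int e_X\,d\nu
  &\ge\E\bigl\{\gamma(X')^\T\bigl(\rho X'+(1-\rho)c\bigr)-\psi(\gamma(X'))\bigr\}-I(X;X')\\
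  &\ge\E\,\psi^*\bigl(\rho X'+(1-\rho)c\bigr)-K .
\end{align*}
Since $X$ and $X'$ have the same law, this is the claim.
\end{proof}

Fix distinct points $u_1,\dots,u_N$ and $\eps>0$. The set
\[
  C=\bigl\{s\in\R^N:\ \text{for some }(\nu,c)\in\mathcal D,\
  s_i\ge h_{u_i}(\nu,c)\text{ for all }i\bigr\}
\]
is convex. Suppose that it does not meet the open orthant
$\{s:\max_is_i<K+\eps\}$. A separating hyperplane then has a nonnegative normal
vector $q$, which we scale to be a probability vector. It satisfies
$\sum_iq_ih_{u_i}\ge K+\eps$ on $\mathcal D$, contrary to Lemma~\ref{Lavg}.

Thus the compact sets $\{h_u\le K+\eps\}$, where $u\in\R^p$ and $\eps>0$, have the
finite intersection property. So there is a pair $(\nu,c)$ with $h_u(\nu,c)\le K$ for
all $u$. Moving the mass of $\nu$ at $\infty$ to the origin can only increase
$\int e_u\,d\nu$. This proves \eqref{lin}.

Let $\psi$ be even and let $\check\nu$ be the reflection of $\nu$. Then
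$h_u(\check\nu,-c)=h_{-u}(\nu,c)\le K$. By convexity,
$h_u((\nu+\check\nu)/2,0)\le K$ for all $u$. \qed

\section{Proof of Theorem~\ref{Tcoup}}

We begin with a law supported by distinct points $u_1,\dots,u_N$. For a probability
vector $q$, define
\[
  m=\sum_iq_iu_i,\qquad
  \Sigma=\sum_iq_i(u_i-m)(u_i-m)^\T,\qquad
  w_i=\Sigma^{-1/2}(u_i-m).
\]
Here $\Sigma^{-1/2}$ is the square root of the pseudo-inverse. Let $r\le p$ be the
rank of $\Sigma$. If $q_i>0$, then $u_i-m$ lies in the range of $\Sigma$. Therefore
\begin{equation}\label{ids}
  \sum_iq_iw_i=0,\quad
  \sum_iq_i\|w_i\|^2=r,\quad
  \sum_iq_iu_iw_i^\T=\Sigma^{1/2},\quad
  q_i\Sigma^{1/2}w_i=q_i(u_i-m).
\end{equation}

Let $W$ be a standard Brownian motion in $\R^p$ with its augmented filtration
$(\F_t)$. Start from the given weights $q(0)$ and consider the equation of
\citet{El2013},
\begin{equation}\label{sde}
  dq_i(t)=q_i(t)\,w_i(t)^\T dW_t,\qquad i=1,\dots,N,
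\end{equation}
where $w_i(t)$, $m_t$, $\Sigma_t$ and $r_t$ are computed from $q(t)$.

A solution can be constructed as follows. By \eqref{ids}, the coefficients $q_iw_i$
are bounded by $\sqrt p$ and tangent to every face of the simplex. On the relative
interior of a face, the range of $\Sigma$ is constant, so the coefficients are smooth
there. Hence a strong solution exists up to the exit time from the current open face.
If this time is finite, the solution, being a bounded martingale, has a limit which
lies in a smaller face. We restart it from this limit. There are at most $N-1$
restarts, and the vertices are absorbing. The result is a continuous
$(\F_t)$-martingale with values in the simplex which solves \eqref{sde} for all $t$.

Put $\tau=-\log(1-\rho)$ and $\rho_t=1-e^{t-\tau}$ for $0\le t\le\tau$, so that
$\rho_0=\rho$. Given $\F_\tau$, draw $X$ and $X'$ independently from $q(\tau)$. Their
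joint law given $\F_t$ is
\[
  P_{ij}(t)=\E\{q_i(\tau)q_j(\tau)\mid\F_t\}.
\]
This matrix is symmetric, and $\sum_jP_{ij}(t)=q_i(t)$. In particular, $(X,X')$ is
exchangeable and has the required marginals. The next lemma, at $t=0$, gives the
required conditional mean.

\begin{lemma}\label{Lreg}
For $0\le t\le\tau$ and all $i$,
\[
  \sum_jP_{ij}(t)(u_j-m_t)=\rho_t\,q_i(t)(u_i-m_t).
\]
\end{lemma}

\begin{proof}
By \eqref{ids}, $dm_t=\Sigma_t^{1/2}dW_t$ and
$d\langle q_i,m\rangle_t=q_i(t)(u_i-m_t)\,dt$. It\^o's formula shows that
$e^tq_i(t)(u_i-m_t)$ is a local martingale. It is bounded on $[0,\tau]$, so
\[
  \E\{q_i(\tau)(u_i-m_\tau)\mid\F_t\}=e^{t-\tau}q_i(t)(u_i-m_t).
\]
Subtract this from $\E\{q_i(\tau)(u_i-m_t)\mid\F_t\}=q_i(t)(u_i-m_t)$. The difference
of the left-hand sides is
$\E\{q_i(\tau)(m_\tau-m_t)\mid\F_t\}=\sum_jP_{ij}(t)(u_j-m_t)$.
\end{proof}

\begin{lemma}\label{Linfo}
It holds $I(X;X')\le K(\rho)$.
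\end{lemma}

\begin{proof}
Let $Z$ be a martingale with values in $[0,1]$ and $dZ_t=b_t^\T dW_t$. It is absorbed
at zero, so $b_t=0$ almost everywhere on $\{Z_t=0\}$. Apply It\^o's formula to
$(Z_t+\delta)\log(Z_t+\delta)$ and let $\delta\downarrow0$. With the convention
$0/0=0$, monotone convergence gives
\begin{equation}\label{ent}
  \E\,Z_\tau\log Z_\tau-Z_0\log Z_0=\frac12\,\E\int_0^\tau\frac{\|b_t\|^2}{Z_t}\,dt .
\end{equation}
Let $H$ denote the Shannon entropy. Summing \eqref{ent} over $Z=q_i$ yields the
familiar entropy identity of the process, cf.\ \citet{El2020}:
\begin{equation}\label{Hq}
  H(q(0))-\E H(q(\tau))=\frac12\,\E\int_0^\tau r_t\,dt .
\end{equation}

Now we treat the pair in the same way. By the martingale representation theorem,
$dP_{ij}(t)=b_{ij}(t)^\T dW_t$. The coefficients $b_{ij}$ are not explicit, but their
row and column sums are. Indeed, both marginals of $P(t)$ equal $q(t)$. So almost
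everywhere, omitting $t$,
\[
  \sum_jb_{ij}=q_iw_i,\qquad\sum_ib_{ij}=q_jw_j,
  \qquad\text{and hence}\qquad
  \sum_{i,j}b_{ij}^\T(w_i+w_j)=2r_t .
\]
Lemma~\ref{Lreg} gives $\sum_jP_{ij}w_j=\rho_tq_iw_i$, and therefore
\[
  \sum_{i,j}P_{ij}\|w_i+w_j\|^2=2(1+\rho_t)r_t .
\]
Since $b_{ij}=0$ where $P_{ij}=0$, the Cauchy--Schwarz inequality implies
\[
  \sum_{i,j}\frac{\|b_{ij}\|^2}{P_{ij}}\ge\frac{2r_t}{1+\rho_t}.
\]
Summing \eqref{ent} over $Z=P_{ij}$, we obtain
\begin{equation}\label{HP}
  H(P(0))-\E H(P(\tau))\ge\E\int_0^\tau\frac{r_t}{1+\rho_t}\,dt .
\end{equation}
The law $P(\tau)$ is a product, so $H(P(\tau))=2H(q(\tau))$. Thus the terminal
entropies cancel when \eqref{HP} is subtracted from twice \eqref{Hq}:
\[
  I(X;X')=2H(q(0))-H(P(0))
  \le\E\int_0^\tau\frac{r_t\rho_t}{1+\rho_t}\,dt
  \le p\int_0^\rho\frac{s\,ds}{1-s^2}=K(\rho).
\]
Here we used $r_t\le p$ and the substitution $s=\rho_t$, for which $ds=-(1-s)\,dt$.
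\end{proof}

It remains to treat a general integrable vector $X$. Let $X_n$ be its conditional
expectations with respect to finite $\sigma$-fields increasing to $\sigma(X)$. They
have mean $m$ and converge to $X$ in $L^1$. The pairs $(X_n,X_n')$ constructed above
form a tight sequence. Any weak limit point $(X,X')$ is exchangeable and has the right
marginals. The divergence $\KL$ is jointly lower semicontinuous under weak
convergence, so $I(X;X')\le K(\rho)$. For every bounded continuous $f$,
\[
  \E f(X_n)\{X_n'-\rho X_n-(1-\rho)m\}=0 .
\]
This identity passes to the limit by uniform integrability and determines
$\E(X'\mid X)$. \qed

\section{Proof of Proposition~\ref{Pnec}}

Let $\xi$ be uniform on the unit sphere of $\R^p$, $p\ge2$. For a unit vector $u$, the
choice $\gamma=tu$ gives $\Lambda^*(u)\ge-\log\E e^{-t(1-\xi_1)}$, which tends to
infinity with $t$.

Now let $\rho p>2$, so that $p\ge3$. Let $U$ be uniform on the unit sphere of
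$\R^{p-1}$. Then $\E e^{-t(1-U_1)}\le Ct^{-(p-2)/2}$ for all $t>0$, with $C$ depending
only on $p$. Let $Z=(1,U)$ with probability $\delta$ and $Z=0$ otherwise, and put
$\xi=Z-\E Z$. On the event $Z=(1,u)$ we have $\Lambda^*(\rho\xi)=\Lambda_Z^*(v)$, where
$\Lambda_Z$ is the cumulant generating function of $Z$ and
$v=(\rho+(1-\rho)\delta,\,\rho u)$. Take
\[
  t=1/\delta,\qquad a=(p/2)\log(1/\delta),\qquad\gamma=(a-t,\,tu).
\]
Then $\gamma^\T v=\rho a+(1-\rho)\delta(a-t)\ge\rho a-1$ and
$\exp\Lambda_Z(\gamma)\le1+\delta e^aCt^{-(p-2)/2}=1+C$. Therefore
\[
  \E\exp\Lambda^*(\rho\xi)\ge\frac{\delta^{1-\rho p/2}}{e(1+C)},
\]
which is unbounded as $\delta\to0$. \qed

\section{Proofs of Theorems~\ref{Tchi}, \ref{Tnorm} and~\ref{Tbern}}

\begin{proof}[Proof of Theorem~\ref{Tchi}]
Let $\rho=\sqrt\mu$. By \eqref{ray},
\[
  \psi^*(\rho u)=\sup_\gamma\{\rho^2\gamma^\T u-\psi(\rho\gamma)\}\ge\rho^2\psi^*(u).
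\]
Apply Theorem~\ref{Tmain} with $c=0$, and then Lemma~\ref{Ltail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tnorm}]
Let $\psi(\gamma)=\|\gamma\|_\circ^2/2$ for $\|\gamma\|_\circ\le\gm$ and
$\psi=\infty$ elsewhere. Then $\psi^*(u)=h(\|u\|_*)$, where $h(s)=s^2/2$ for
$s\le\gm$ and $h(s)=\gm s-\gm^2/2$ for $s>\gm$. By Theorem~\ref{Tmain} and Markov's
inequality,
\[
  \P(\|\xi\|_*\ge\yy)\le\exp\{K(\rho)-h(\rho\yy)\}.
\]
For $\sqrt p<\yy\le\yy_c$, take $\rho^2=1-p/\yy^2$. Then $\rho\yy\le\gm$, and the
exponent equals $-\Phi(\yy^2)$. For $\yy>\yy_c$, take $\rho=\gm/\yy_c$. Then
$h(\rho\yy)=\gm^2/2+\gm^2(\yy-\yy_c)/\yy_c$ and $\gm^2/2-K(\rho)=\Phi(\yy_c^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tbern}]
Identify $\mathcal S$ with $\R^p$ and let $\xi=\Pi\zeta$. By independence,
\eqref{cond} holds with
\[
  \psi(\gamma)=\frac{\sigma^2\|\gamma\|^2}{2(1-b\|\gamma\|_\infty)}
  \quad\text{if }b\|\gamma\|_\infty<1,
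  \qquad\psi(\gamma)=\infty\quad\text{otherwise}.
\]
This function is convex, because $\|\gamma\|^2/s$ is jointly convex and decreasing
in $s>0$, while $1-b\|\gamma\|_\infty$ is concave. It tends to infinity at the
boundary of its domain, it is even, and it satisfies \eqref{ray}. Write
$z=\zz(\xx)$. By Theorem~\ref{Tchi}, $2\psi^*(\xi)\le z$ with probability at least
$1-e^{-\xx}$. On this event $\lambda\gamma^\T\zeta\le z/2+\psi(\lambda\gamma)$ for all
$\gamma\in\mathcal S$ and $\lambda>0$. For $\gamma\ne0$, the choice
$1/\lambda=b\|\gamma\|_\infty+\sigma\|\gamma\|/\sqrt z$ gives \eqref{scheffe}. For the
last claim, put $\gamma=\Pi\zeta$ and use
$2\sigma\|\gamma\|\sqrt z\le\|\gamma\|^2+\sigma^2z$.
\end{proof}

\section{Proof of Theorem~\ref{Twilks}}

The cumulant generating function of $S$ is
$\Lambda(\gamma)=A(\theta^*+\gamma)-A(\theta^*)$. It is admissible, and
$\Lambda^*=\ell$. By \eqref{main}, $\E\exp(\rho^2T/2)\le e^{K(\rho)}$, so
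Lemma~\ref{Ltail} proves (i).

For (ii), translate $S$ so that $\E S=0$. Then $\Lambda$ is even, and $c=0$ is
permitted. For a symmetric infinitely divisible law with Gaussian covariance $V$ and
L\'evy measure $J$,
\[
  \Lambda(\gamma)=\gamma^\T V\gamma/2+\int\{\cosh(\gamma^\T u)-1\}\,J(du).
\]
This function satisfies \eqref{ray}, because $\cosh(ts)-1\le t^2(\cosh s-1)$ for
$0<t<1$. For a Gaussian mixture, $\Lambda(\gamma)=\log\E\exp(\gamma^\T V\gamma/2)$ with
a random matrix $V\ge0$, and \eqref{ray} follows from Jensen's inequality. In both
cases Theorem~\ref{Tchi} applies with $\psi=\Lambda$.

For (iii), apply to $S$ and $c_n$ the affine map which standardizes $S$, and call the
images $\xi_n$ and $b_n$. This changes neither statistic. The cumulant generating
functions $\Lambda_n$ of $\xi_n$ converge to $\|\gamma\|^2/2$ locally uniformly. By
convexity, $\Lambda_n^*(u)\to\|u\|^2/2$ locally uniformly. Also,
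$\Lambda_n^*(u)\ge\|u\|-1$ for all $u$ when $n$ is large. Jensen's inequality and
\eqref{main} give $\Lambda_n^*((1-\rho)b_n)\le K(\rho)$, so $b_n$ is bounded.

Let $b$ be a limit point of $b_n$ and let $G$ be standard normal. The central limit
theorem and Fatou's lemma give
\[
  \E\exp\bigl(\|\rho G+(1-\rho)b\|^2/2\bigr)\le e^{K(\rho)} .
\]
By \eqref{gaussmgf}, this forces $b=0$. Hence $b_n\to0$, and both
$T=2\rho^{-2}\Lambda_n^*(\rho\xi_n+(1-\rho)b_n)$ and $2\ell(S)=2\Lambda_n^*(\xi_n)$
equal $\|\xi_n\|^2+o_{\P}(1)$. \qed

\section{Proof of Theorem~\ref{Tot}}

Let $(X,Y)$ attain $\OT_0$. It then attains $M$ as well. Construct $X'$ from $X$ by
Theorem~\ref{Tcoup}, conditionally independently of $Y$; for $\rho=0$ take an
independent copy. Then $I(X';Y)\le I(X';X)\le K(\rho)$, and
\[
  \tfrac12\E\|X'-Y\|^2-\OT_0=\E(X-X')^\T Y=(1-\rho)M .
\]
This proves the bound.

Let $\alpha=\beta=\ND(0,sI_p)$ with $s=M/p>0$, the case $M=0$ being trivial. Here
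$\OT_0=0$. A coupling with $\E X^\T Y=\rho M$ has transport cost $(1-\rho)M$. The
vectors $(X\pm Y)/\sqrt2$ have second moments $(1\pm\rho)sp$. By the maximum entropy
property of the normal law, the differential entropy of $(X,Y)$ is at most
$p\log(2\pi es)+\frac p2\log(1-\rho^2)$. Thus $I(X;Y)\ge K(|\rho|)$, where
$K(1)=\infty$. Since $1-\rho\ge1-|\rho|$, equality follows. \qed

\section{The Blaschke--Santal\'o inequality as a limiting case}\label{Asantalo}

The inequalities of this section are known. We derive them to show what is contained
in the constant of Theorem~\ref{Tlin}.

Let $V$ be an even $C^2$ function whose Hessian lies between two positive multiples
of $I_p$. Apply Theorem~\ref{Tlin} with $\psi=(tV)^*$ and $\rho=1-1/(2t)$. Each
$\gamma$ equals $t\nabla V(v)$ for a unique $v$, and then
\[
  \gamma^\T u-\psi(\gamma)-tV(u)=-tD(u,v),
  \qquad D(u,v)=V(u)-V(v)-\nabla V(v)^\T(u-v).
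\]
Let $J=(\det\nabla^2V)^{1/2}$ and let $B$ be a ball. Multiply \eqref{lin} by
$e^{-tV}J$ and integrate over $B$:
\[
  \int_Be^{t\{V(\rho u)-V(u)\}}J(u)\,du
  \le(1-\rho^2)^{-p/2}\sup_v\int_Be^{-tD(u,v)}J(u)\,du .
\]
As $t\to\infty$, we have $1-\rho^2\sim1/t$. By Laplace's method, the supremum is at
most $(1+o(1))(2\pi/t)^{p/2}$. Letting $B$ increase to $\R^p$, we get
\begin{equation}\label{affine}
  \int\exp\{-u^\T\nabla V(u)/2\}\,J(u)\,du\le(2\pi)^{p/2}.
\end{equation}

Now let $\varphi$ be smooth and even, with Hessian between two positive multiples of
$I_p$. Put $Z=\int e^{-\varphi}$ and $Z_*=\int e^{-\varphi^*}$. Let $\nabla V$ be the
Brenier map from $e^{-\varphi}/Z$ to $e^{-\varphi^*}/Z_*$. It is odd by uniqueness.
By the regularity and contraction theorems of \citet{Ca1992,Ca2000}, $V$ is of the
type considered above, and
\[
  J^2=(Z_*/Z)\exp\{\varphi^*(\nabla V)-\varphi\}.
\]
Since $u^\T\nabla V\le\varphi+\varphi^*(\nabla V)$, the integrand in \eqref{affine} is
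at least $(Z_*/Z)^{1/2}e^{-\varphi}$. Hence
\[
  \int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^p .
\]
This is the functional Blaschke--Santal\'o inequality for $\varphi$. The case of a
general even convex function follows by the usual approximation.

\end{document}
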